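# The Cost of Beating Voting in Non-Excludable Trade Between Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Two groups of $n$ agents decide on a single trade, and all members of a group share one payment. Xu, Zhang, and Conitzer showed that deterministic truthful mechanisms for this problem must vote. They suggested approximate truthfulness, personalized payments, and exclusion as possible relaxations. We prove lower bounds on how large these relaxations must be.

We consider fixed priors with equal means and with densities bounded above and away from zero on intervals. As $n\to\infty$, voting obtains a fraction $\rho<1$ of the first-best gains from trade. No mechanism, even a randomized one, beats $\rho$ if lying gains $o(1/\sqrt n)$. Neither does a truthful mechanism whose payments deviate from equality by $o(\sqrt n)$ in expected total, or one that has bounded payments and excludes $o(\sqrt n)$ agents in expectation. The first two thresholds are tight, and we find the exact leading constant of the payment inequality needed for efficiency. Deterministic mechanisms need a constant incentive to lie $\varepsilon$ to beat voting, and we determine their optimal ratio up to $O(\varepsilon^3)$.

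## 1 Introduction

When two clubs or two towns close a deal, no member can opt out, and the price is usually collected through a uniform fee. Xu, Zhang, and Conitzer (2024) asked whether such groups escape the impossibility theorem of Myerson and Satterthwaite (1983). If the mean value and the mean cost differ, always trading or never trading loses only an exponentially small amount. Private information therefore matters most when the means are equal.

For this case they proved two negative results, using uniform values and a constant cost of $1/2$. Deterministic incentive compatible mechanisms obtain at most a $\sqrt3/2+o(1)$ fraction of the first best. Twice continuously differentiable ones obtain a vanishing fraction. The first bound holds because a shared payment forces a vote, which discards the intensity of preferences. They proposed three relaxations for future study:

- *Relaxed incentive compatibility:* agents may gain a little by lying.
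- *Personalized payments:* members of a group may pay different amounts.
- *Exclusion:* some agents may be left out of the trade.

Exact characterizations do not tell us what these relaxations can achieve. Indeed, the second negative result is fragile. Adding tiny smooth noise to the reports makes a voting rule smooth, and creates an arbitrarily small incentive to lie. In this paper, we show that the barrier posed by voting is robust, and we locate the point at which it breaks.

### 1.1 Our Results

Our results concern the limit $n\to\infty$ for fixed priors with equal means. Each prior has a density bounded above and away from zero on an interval, except that the cost may also be constant. Let $\rho$ be the fraction of the first best obtained when each side votes at its best price. Let $\rho(\Delta)$ be the fraction when agents in an interval of length at most $\Delta$ may also abstain.

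| Mechanisms | Best limiting ratio |
|---|---|
| Deterministic, lying gains at most $\varepsilon$ | $\rho(4\varepsilon)+O(\varepsilon^3)=\rho+\Theta(\varepsilon)$ for small $\varepsilon$ |
| Randomized, lying gains $o(1/\sqrt n)$ | $\rho$ |
| Randomized, lying gains at most $\eta/\sqrt n$, with $\eta\ge1$ | $1-\Theta(\eta^{-2})$ |
| Truthful, expected total deviation from equal payments $o(\sqrt n)$ | $\rho$ |
| Truthful, bounded payments, $o(\sqrt n)$ expected exclusions | $\rho$ |

We also show that the least expected total deviation from equal payments that permits efficiency in the limit is $(D^*+o(1))\sqrt n$, for an explicit constant $D^*$ (Theorem 6.3). Thus any constant improvement over voting requires the same order of payment inequality as full efficiency. Moreover, randomization reduces the incentive to lie that is needed to beat voting by a factor of order $\sqrt n$.

The impossibility results assume no anonymity, smoothness, budget balance, or individual rationality. The matching constructions are not claimed to be individually rational, and are budget balanced only where stated.

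Technically, we show that nearly truthful mechanisms are *local*: in the limit, agents on the same side with distant values do not interact. A local rule cannot distinguish the Gaussian limit of the vote counts from another Gaussian with the same covariances near the diagonal. We construct such a Gaussian under which the bound is immediate.

## 2 Related Work

**Trade between groups.** The closest work is Xu, Zhang, and Conitzer (2024). We borrow from their smooth characterization the idea of following the shared payment around a rectangle of two agents' reports. An earlier characterization of smooth strategy-proof lotteries is due to Barberà, Bogomolnaia, and van der Stel (1998). Haghpanah, Kuvalekar, and Lipnowski (2024) find optimal Bayesian mechanisms for buying from a group with fixed payment shares. These works impose incentive constraints and payment sharing exactly.

**Voting and transfers.** Drexl and Kleiner (2018) show that, for regular priors, voting is optimal among anonymous strategy-proof mechanisms when money leaving the group counts as a loss. Green, Kohlberg, and Laffont (1976) show for particular priors that the pivotal mechanism collects revenue of order $\sqrt n$. We count only differences between payments, and our lower bounds cover every truthful mechanism. Our optimal payments are approximately quadratic, in the spirit of quadratic voting (Lalley and Weyl 2014).

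**Approximate truthfulness.** Obtaining approximate truthfulness through noise is a known idea (McSherry and Talwar 2007; Birrell and Pass 2011), and Algorithm 2 is an instance of it. Birrell and Pass (2011), Isaksson, Kindler, and Mossel (2012), and Carroll (2013) prove lower bounds on the manipulability of ordinal voting rules. Our bounds concern cardinal welfare with a shared payment. They use Gaussian interpolation (Slepian 1962) and matrix completion (Grone et al. 1984).

## 3 Preliminaries

There are $n$ buyers with values $v_i\sim F$ and $n$ sellers with costs $c_j\sim G$, all independent. A mechanism maps reports to a trade probability $x\in[0,1]$, a payment $p$, and a receipt $r$. It is *deterministic* if $x\in\{0,1\}$. Utilities are $v_ix-p$ and $r-c_jx$. All functions are measurable and payments are integrable. Reports are clipped to the supports of the priors.

**Standing assumption.** The priors are fixed and have the same mean $\mu$. The prior $F$ is supported on an interval $I=[\alpha,\beta]\subseteq[0,1]$, on which its density $f$ is bounded above and away from zero. The prior $G$ is of the same kind or is a point mass.

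A seller is a buyer with value $-c_j$ and payment $-r$, so we state symmetric definitions and arguments for buyers only. If $G$ is a point mass, its terms are omitted. Constants may depend on $F$ and $G$.

Let $S=\sum_i v_i-\sum_jc_j$, let $Z=S/\sqrt n$, and let $\sigma^2=\sigma_F^2+\sigma_G^2$ be the variance of $Z$. The gains from trade under truthful reports and the first best are
$$\mathrm{GFT}=\mathbb E[xS],\qquad \mathrm{FB}=\mathbb E[S^+]=(1+o(1))\,\sigma\sqrt{n/2\pi}.$$
The *ratio* is $\mathrm{GFT}/\mathrm{FB}$. A sequence of mechanisms is *efficient in the limit* if its ratio tends to $1$.

**Relaxations.** An agent's *regret* at a profile is the most she can gain by changing her report. A mechanism is *$\varepsilon$-IC* if regret never exceeds $\varepsilon$, and *IC* if it is $0$-IC. A *personalized* mechanism has a shared allocation but individual transfers $p_i,r_j$. Its *dispersion* is
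$$\mathbb E\Big[\min_t\sum_i|p_i-t|+\min_t\sum_j|r_j-t|\Big].$$

**The voting benchmark.** Given a closed interval $J\subseteq I$, the *ballot* of $v$ records whether $v$ is below, in, or above $J$. Define
$$A_F(\Delta)^2=\max_{|J|\le\Delta}\operatorname{Var}\big(\mathbb E[v\mid\text{ballot}]\big),\qquad \rho(\Delta)=\frac{\sqrt{A_F(\Delta)^2+A_G(\Delta)^2}}{\sigma},\qquad\rho=\rho(0).$$

**Lemma 3.1.** *The function $A_F$ is continuous, $0<\rho<1$, and $\rho(\Delta)=\rho+\Theta(\Delta)$ as $\Delta\to0$.*

The proof is in Appendix A. On the *uniform instance*, where $F=U[0,1]$ and $c=1/2$, we have $\rho(\Delta)^2=1-\Delta^3-(1-\Delta)^3/4$ for $\Delta\le1/3$. In particular, $\rho=\sqrt3/2$.

## 4 Local Allocation Rules

We first define the statistics that measure interaction between agents.

A *score* is a bounded mean-zero function $a$ of a buyer's value. Write $W(a)=n^{-1/2}\sum_ia(v_i)$. A *summary* $Y$ is a fixed finite list of such normalized sums, each over buyers or over sellers. Buyer $i$ contributes a vector $\mathbf e(v_i)/\sqrt n$ to $Y$, and we put $\bar a=\mathbb E[a(v)\mathbf e(v)]$. Subscripts $-i$ and $-ij$ remove the contributions of those buyers. For a test function $\psi$ and a kernel $\kappa$, define
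$$T_i(a)=\frac1{\sqrt n}\sum_{j\ne i}a(v_j)\psi(Y_{-ij}),\qquad U(\kappa)=\frac1n\sum_{i\ne j}\kappa(v_i,v_j)\psi(Y_{-ij}).$$
Note that $T_i(a)$ does not depend on $v_i$. We write $(a\otimes b)(v,w)=a(v)b(w)$.

**Lemma 4.1.** *Let $\psi$ be smooth, with $\psi$ and each of its derivatives bounded. Let $a,b$ be scores.*

*(a) Uniformly over profiles and $i$,*
$$T_i(a)=W_{-i}(a)\psi(Y_{-i})-\frac1n\sum_{j\ne i}a(v_j)\,\mathbf e(v_j)\cdot\nabla\psi(Y_{-i})+O(n^{-1/2}).$$

*(b) Up to an error tending to $0$ in $L^1$, $U(a\otimes b)$ equals*
$$\big(W(a)W(b)-\mathbb E[ab]\big)\psi(Y)-W(a)\partial_{\bar b}\psi(Y)-W(b)\partial_{\bar a}\psi(Y)+\partial_{\bar a}\partial_{\bar b}\psi(Y).$$
*If the Gaussian limit of $Y$ has a density $\gamma$, and $a,b$ lie in the span of the buyer scores of $Y$, this expression is $\gamma^{-1}\partial_{\bar a}\partial_{\bar b}(\psi\gamma)$ evaluated at $Y$.*

*(c) If $\kappa$ is bounded and has mean zero in each argument, then $\mathbb E|U(\kappa)|\le C\|\kappa\|_\infty$, with $C$ independent of $n$ and $\kappa$.*

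Let $H$ be the space of Lipschitz functions on $I$ that vanish at both endpoints. The map $g\mapsto\hat g=-g'/f$ is a bijection from $H$ to the scores, with inverse $g(t)=\mathbb E[\hat g(v)\mathbf 1[v\ge t]]$. We reserve $m\in H$ for the function with $\hat m(v)=v-\mu$.

A sequence of allocation rules $x=x_n$ is **$\Delta$-local** if
$$\mathbb E[x\,U(\hat g\otimes\hat k)]\to0$$
for every summary, every $\psi\in C_c^\infty$, and all $g,k\in H$ with $\max\operatorname{supp}g+\Delta<\min\operatorname{supp}k$, and the same holds for sellers.

**Theorem 4.1.** *Every $\Delta$-local sequence satisfies $\limsup\mathrm{GFT}/\mathrm{FB}\le\rho(\Delta)+C\Delta^3$, where $C$ depends only on the priors.*

The proofs are in Appendix B.

## 5 Deterministic Mechanisms

### 5.1 Structure of Approximately Incentive Compatible Mechanisms

Two agents who are jointly pivotal face nearly the same price, so their thresholds must be close.

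**Lemma 5.1.** *Deterministic $\varepsilon_n$-IC mechanisms with $\limsup\varepsilon_n\le\varepsilon$ are $4\varepsilon$-local.*

### 5.2 A Nearly Optimal Mechanism: Voting with Rewarded Abstention

At a fixed price, abstaining costs at most $\varepsilon$ only on an interval of length $2\varepsilon$. A shared rebate doubles this length and matches Lemma 5.1.

> **Algorithm 1.** Choose intervals $J_F,J_G$ attaining $A_F(4\varepsilon),A_G(4\varepsilon)$, with midpoints $\tau_F,\tau_G$. Replace each report by the conditional mean given its ballot, using the midpoint if the interval is a single point containing the report. Trade if the buyers' total is at least the sellers' total. Set
> $$p=\tau_Fx-\varepsilon\cdot\#\{\text{bids in }J_F\},\qquad r=\tau_Gx+\varepsilon\cdot\#\{\text{asks in }J_G\}.$$

**Theorem 5.1.** *Fix $\varepsilon\ge0$. Algorithm 1 is $\varepsilon$-IC, and its ratio tends to $\rho(4\varepsilon)$. Every sequence of deterministic $\varepsilon_n$-IC mechanisms with $\limsup\varepsilon_n\le\varepsilon$ satisfies*
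$$\limsup\mathrm{GFT}/\mathrm{FB}\le\rho(4\varepsilon)+O(\varepsilon^3).$$

The proofs are in Appendix C. On the uniform instance, the optimal ratio is $\sqrt3/2+\sqrt3\,\varepsilon+O(\varepsilon^2)$.

## 6 Randomized Mechanisms

### 6.1 Structure of Mechanisms with Small Slack

One notion covers all three relaxations. Nonnegative functions $s_i$ of the profile are *slacks* for $(x,p,r)$ if, with the other reports fixed,
$$v\,x(v)-p(v)+s_i(v)+s_i(w)\ \ge\ v\,x(w)-p(w)\qquad\text{for all }v,w\in I,\tag{1}$$
and likewise for sellers. The *total slack* $\Lambda$ is the expected sum of all $2n$ slacks.

For $g\in H$, let $\tilde g$ be the score of the function $t\mapsto tg(t)$. Let $\mathbb E_i$ average over $v_i$ alone, and put
$$R_i(g)=\mathbb E_i[\tilde g(v_i)x-\hat g(v_i)p].$$
The payment identity of Myerson (1981) says that $R_i(g)=0$ under IC. The next lemma is a robust version. Let $\omega(t)=(t-\alpha)^2(\beta-t)^2$.

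**Lemma 6.1.** *There is a constant $C_0$ such that $M_i:=2\,\mathbb E_i[\hat\omega(v_i)x]+C_0\mathbb E_i[s_i]$ is nonnegative and, for all $g\in H$ and $0<\lambda\le1/2$,*
$$|R_i(g)|\le C_g\big(\lambda M_i+\mathbb E_i[s_i]/\lambda\big).$$
*Moreover, $\sum_i\mathbb E[M_i]=O(\sqrt n+\Lambda)$.*

We now use the fact that the payment is shared. Since $T_i$ does not depend on $v_i$,
$$\mathbb E[xU(\tilde g\otimes\hat k)]-\mathbb E[pU(\hat g\otimes\hat k)]=n^{-1/2}\sum_i\mathbb E[R_i(g)T_i(\hat k)].$$
Exchange $g$ and $k$ and subtract. The terms containing $p$ on the left cancel, because $U(a\otimes b)=U(b\otimes a)$. With $\kappa_{g,k}=\tilde g\otimes\hat k-\hat g\otimes\tilde k$, we obtain
$$\mathbb E[xU(\kappa_{g,k})]=\frac1{\sqrt n}\sum_i\mathbb E\big[R_i(g)T_i(\hat k)-R_i(k)T_i(\hat g)\big].\tag{2}$$

**Lemma 6.2.** *Every sequence of mechanisms with $\Lambda=o(\sqrt n)$ is $0$-local.*

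The proofs are in Appendices D.1 and D.2.

### 6.2 When Slack Is Small: No Mechanism Beats Voting

Lemma 6.2 and Theorem 4.1 give our main result.

**Theorem 6.1.** *Under the standing assumption, every sequence of mechanisms with total slack $o(\sqrt n)$ satisfies $\limsup\mathrm{GFT}/\mathrm{FB}\le\rho$.*

**Corollary 6.1.** *The same bound holds for:*

*(a) mechanisms with expected total regret $o(\sqrt n)$, including all $o(1/\sqrt n)$-IC mechanisms;*

*(b) IC personalized mechanisms with dispersion $o(\sqrt n)$;*

*(c) IC mechanisms that exclude $o(\sqrt n)$ agents in expectation. Here excluded agents get zero allocation and transfer, and the others share the realized trade decision and their side's realized transfer, which is bounded by a constant.*

The corollary is proved in Appendix D.3.

### 6.3 When Slack Is Large: The Cost of Efficiency

> **Algorithm 2.** Fix a smooth nondecreasing $\phi$ with $\phi'\le1$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Given $L\ge1$, let $X(t)=\phi(t/L)$. With $S$ computed from the reports, set $x=X(S)$ and $p=r=\mu x$.

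This mechanism is smooth and strongly budget balanced.

**Theorem 6.2.** *There are constants $c,C>0$ such that, for each fixed $\eta\ge1$, every $(\eta/\sqrt n)$-IC sequence satisfies $\limsup\mathrm{GFT}/\mathrm{FB}\le1-c/\eta^2$. For large $n$, Algorithm 2 with $L=\sqrt n/\eta$ is $(\eta/\sqrt n)$-IC and has ratio at least $1-C/\eta^2$. Efficiency in the limit is attainable by $\varepsilon_n$-IC mechanisms if and only if $\varepsilon_n\sqrt n\to\infty$.*

For personalized payments we obtain the exact constant. Define
$$D_F=\min_{\tau,b\in\mathbb R}\mathbb E\Big|\frac{(v-\tau)^2}2-b\Big|,\qquad D^*=\frac{D_F+D_G}{\sigma\sqrt{2\pi}}.$$

**Theorem 6.3.** *Every sequence of IC personalized mechanisms that is efficient in the limit has dispersion at least $(D^*-o(1))\sqrt n$. Some such sequence has dispersion $(D^*+o(1))\sqrt n$.*

The proofs are in Appendices D.4 and D.5. On the uniform instance, $D_F=1/32$ and $D^*=\sqrt{6/\pi}/32\approx0.043$.

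Regret and dispersion are convex under mixing of mechanisms. Take either construction with a limiting ratio above $\rho$, run it with probability $\Theta(\eta)$, and otherwise run Algorithm 1 with $\varepsilon=0$. For small $\eta>0$, this gives ratio $\rho+\Omega(\eta)$ with regret at most $\eta/\sqrt n$, or with dispersion at most $\eta\sqrt n$. Hence parts (a) and (b) of Corollary 6.1 are tight.

## 7 Discussions

For the priors considered here, voting remains asymptotically optimal until the total violation of incentives or of equal payments reaches order $\sqrt n$. Several questions remain. We have not determined the exact trade-off for dispersion between $0$ and $D^*\sqrt n$. For exclusion we prove only a lower bound. Our proofs also use the absence of atoms and gaps in the priors, and discrete priors would need a different benchmark.

## A Missing Proofs in Section 3

**Proof of Lemma 3.1.** The variance defining $A_F$ is a sum over three cells of $\Pr[\text{cell}]\,d^2$, where $d=\mathbb E[v-\mu\mid\text{cell}]$. The derivative of such a term in an endpoint $t$ is $\pm f(t)(2d(t-\mu)-d^2)$, which is bounded. So the maximum is attained and $A_F^2$ is Lipschitz. Since $v$ has a density, $0<A_F(0)<\sigma_F$. This gives $0<\rho<1$ and $\rho(\Delta)\le\rho+O(\Delta)$.

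Let $\tau$ attain $A_F(0)$, and let $q=F(\tau)\in(0,1)$. Take $J$ between the quantiles $q-w$ and $q+w$, so $|J|=\Theta(w)$. Let $a$ equal $0,\frac12,1$ on the three ballots. Then $a$ has the same mean as $\mathbf 1[v\ge\tau]$, and
$$\operatorname{Var}a=q(1-q)-w/2,\qquad\operatorname{Cov}(a,v)=\operatorname{Cov}(\mathbf 1[v\ge\tau],v)-O(w^2).$$
By Cauchy–Schwarz, $A_F(|J|)\ge\operatorname{Cov}(a,v)/\sqrt{\operatorname{Var}a}=A_F(0)+\Omega(w)$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.1

Part (a) is the first-order Taylor expansion at $Y_{-i}$, with remainder $O(1/n)$ in each summand.

For (b), write $\mathbf e_i=\mathbf e(v_i)$ and expand at $Y$:
$$\psi(Y_{-ij})=\psi-\frac{(\mathbf e_i+\mathbf e_j)\cdot\nabla\psi}{\sqrt n}+\frac{(\mathbf e_i+\mathbf e_j)^{\top}\nabla^2\psi\,(\mathbf e_i+\mathbf e_j)}{2n}+O(n^{-3/2}).$$
The averages of $ab$, $a\mathbf e$, and $b\mathbf e$ over buyers converge in $L^2$ to $\mathbb E[ab]$, $\bar a$, and $\bar b$. So the constant term, the two linear terms, and the cross term give the four stated terms. The remaining terms contribute $O((1+|W(a)|+|W(b)|)/\sqrt n)$.

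If $a=u\cdot\mathbf e$ with $u$ supported on buyer coordinates, then $\bar a=\Sigma u$, where $\Sigma=\operatorname{Cov}Y$. Hence $\partial_{\bar a}\gamma(y)=-(u\cdot y)\gamma(y)$, while $u\cdot Y=W(a)$ and $u\cdot\bar b=\mathbb E[ab]$. The product rule gives the second claim.

For (c), expand to first order at $Y$. By orthogonality, $\sum_{i\ne j}\kappa(v_i,v_j)$ has $L^2$ norm at most $2n\|\kappa\|_\infty$. The sum over either index with the other fixed has $L^2$ norm at most $\sqrt n\|\kappa\|_\infty$. So the constant and linear terms are $O(\|\kappa\|_\infty)$ in $L^1$. The remainder is $O(\|\kappa\|_\infty)$ pointwise. ∎

### B.2 Proof of Theorem 4.1

We use the following case of the completion theorem of Grone et al. (1984). *Suppose the entries $(l,k)$ with $|l-k|\le q$ of a symmetric matrix are specified, and every principal block on at most $q+1$ consecutive indices is positive semidefinite. Then the other entries can be chosen to make the matrix positive semidefinite.*

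**Step 1: passing to a Gaussian.** Divide $I$ into $K$ cells of width $w\le1/K$, with endpoints $t_0<\dots<t_K$. Let $Y$ use the scores
$$e_l=\mathbf 1[v\ge t_l]-(1-F(t_l)),\qquad 1\le l<K,$$
and the analogous seller scores. Its covariance $\Sigma$ is nonsingular and block diagonal. Let $\gamma$ be the density of $N\sim\mathcal N(0,\Sigma)$.

Pass to a subsequence attaining the limit superior, along which the measures $\mathbb E[x\mathbf 1[Y\in\cdot\,]]$ converge weakly. They are dominated by the laws of $Y$, so the limit has density $\xi\gamma$ with $0\le\xi\le1$.

Let $g_l\in H$ equal $1$ at $t_l$, vanish at the other grid points, and be affine in $F(t)$ on each cell. Its score is constant on cells, so it lies in the span of the $e_k$. Also $\mathbb E[\hat g_le_k]=g_l(t_k)=\delta_{lk}$.

Put $q=\lfloor\Delta/w\rfloor+2$. If $|l-k|>q$, the supports of $g_l$ and $g_k$ are more than $\Delta$ apart. Locality and Lemma 4.1(b) give $\int\xi\,\partial_l\partial_k(\psi\gamma)=0$ for all $\psi\in C_c^\infty$. Thus, as distributions,
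$$\partial_l\partial_k\xi=0\quad\text{for buyer coordinates with }|l-k|>q,\tag{3}$$
and likewise for sellers.

Let $\mathbf m_F$ have entries $m(t_l)=\operatorname{Cov}(v,e_l)$ on buyer coordinates and zeros elsewhere. Define $\mathbf m_G$ symmetrically, and let $\mathbf m=\mathbf m_F+\mathbf m_G$. The $L^2$ projection of $Z$ on the coordinates of $Y$ is $\mathbf m^\top\Sigma^{-1}Y$. It replaces each type by its cell mean, so its error is at most $2/K$. By uniform integrability,
$$\limsup\frac{\mathrm{GFT}}{\sqrt n}\le\mathbb E[\xi(N)\,\mathbf m^\top\Sigma^{-1}N]+\frac2K.\tag{4}$$
Mollifying $\xi$ preserves (3) and the range $[0,1]$, and changes this expectation arbitrarily little. In bounding it, we may therefore assume that $\xi$ is smooth with bounded derivatives. The expectation then equals $\mathbb E[\partial_{\mathbf m}\xi(N)]$.

**Step 2: changing the covariance.** Let $\Delta'=\Delta+2/K$, and put
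$$B_F^2=A_F(\Delta')^2+\|f\|_\infty\Delta'^3,\qquad h_F=\mathbf m_F/B_F.$$
Suppose $u$ is supported on at most $q+1$ consecutive buyer coordinates. Then $a=\sum_lu_le_l$ is constant on each side of an interval $J$ of length at most $\Delta'$. Let $v'$ equal $v$ on $J$, and equal the conditional mean of $v$ on each side of $J$. Then
$$\operatorname{Var}v'\le A_F(\Delta')^2+\Pr[J]\,|J|^2\le B_F^2.$$
Consequently,
$$(u\cdot\mathbf m_F)^2=\operatorname{Cov}(a,v)^2=\operatorname{Cov}(a,v')^2\le B_F^2\,u^\top\Sigma u.$$
So the completion theorem applies to the band of the buyer block of $\Sigma-h_Fh_F^\top$, and likewise for sellers. We obtain a block diagonal $Q\succeq0$ such that
$$\Sigma'=h_Fh_F^\top+h_Gh_G^\top+Q$$
differs from $\Sigma$ only at entries where (3) or its seller analogue holds.

**Step 3: interpolation.** Let $N'=\zeta_1h_F+\zeta_2h_G+N''$, where $\zeta_1,\zeta_2\sim\mathcal N(0,1)$ and $N''\sim\mathcal N(0,Q)$ are independent of each other and of $N$. Put $N_t=\sqrt{1-t}\,N+\sqrt t\,N'$. Gaussian integration by parts gives
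$$\frac{d}{dt}\mathbb E[\partial_{\mathbf m}\xi(N_t)]=\frac12\sum_{l,k}(\Sigma'-\Sigma)_{lk}\,\mathbb E[\partial_{\mathbf m}\partial_l\partial_k\xi(N_t)]=0.$$
Since $\mathbf m=B_Fh_F+B_Gh_G$ and $0\le\xi\le1$,
$$\mathbb E[\partial_{\mathbf m}\xi(N)]=\mathbb E[\partial_{\mathbf m}\xi(N')]=\mathbb E[(B_F\zeta_1+B_G\zeta_2)\,\xi(N')]\le\sqrt{\frac{B_F^2+B_G^2}{2\pi}}.$$
Substitute this in (4) and let $K\to\infty$. The limiting ratio is at most $\sqrt{\rho(\Delta)^2+O(\Delta^3)}$. This is $\rho(\Delta)+O(\Delta^3)$, because $\rho(\Delta)\ge\rho>0$. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Lemma 5.1

Suppose a buyer changes her report from $v$ to $v'$, changing the outcome by $(\delta x,\delta p)$. The two incentive constraints give
$$v\,\delta x-\varepsilon_n\le\delta p\le v'\delta x+\varepsilon_n.$$
So $\delta p$ is within $\varepsilon_n$ of $t\,\delta x$ for some $t$ between $v$ and $v'$.

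Let $I_1<I_2$ be intervals at distance $d>4\varepsilon$ that contain the supports of $g$ and $k$. Take $n$ large enough that $d>4\varepsilon_n$. Fix all reports but those of buyers $i,j$, and traverse a rectangle in $I_1\times I_2$.

Suppose the changes of $x$ along the two steps of $j$ have a nonzero sum $M$. Reversing direction if necessary, assume $M\ge1$. The steps of $i$ sum to $-M$. As $x$ is Boolean, both steps of $j$ are nonnegative and both steps of $i$ are nonpositive. The total change of $p$ is then at least $Md-4\varepsilon_n>0$, which is impossible around a cycle.

Hence all mixed differences vanish, and on $I_1\times I_2$ the allocation is a function of $v_i$ plus a function of $v_j$. Scores have mean zero, so $\mathbb E_i\mathbb E_j[x\,\hat g(v_i)\hat k(v_j)]=0$. Therefore $\mathbb E[xU(\hat g\otimes\hat k)]=0$. ∎

### C.2 Proof of Theorem 5.1

The upper bound follows from Lemma 5.1 and Theorem 4.1.

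In Algorithm 1, a buyer with value $v$ who bids $b$ has utility $(v-\tau_F)x+\varepsilon\mathbf 1[b\in J_F]$, plus a term she cannot affect. If $v\notin J_F$, truth-telling maximizes the first term, so she gains at most $\varepsilon$. If $v\in J_F$, changing her ballot gains at most $|v-\tau_F|\le2\varepsilon$ and forfeits $\varepsilon$. So the mechanism is $\varepsilon$-IC.

Finally, $\mathrm{GFT}=\mathbb E\big[\mathbb E[S\mid\text{ballots}]^+\big]$, and the central limit theorem gives the ratio $\rho(4\varepsilon)$. ∎

## D Missing Proofs in Section 6

### D.1 Proof of Lemma 6.1

Fix the other reports. Write $s=s_i$ and $\bar s=\mathbb E_i[s]$, which we may assume is finite. Let $u(v)=vx(v)-p(v)$, and define on $\mathbb R$
$$u^*(v)=\sup_{w\in I}\{vx(w)-p(w)-s(w)\}.$$
By (1), $|u^*-u|\le s$ on $I$. The function $u^*$ is convex, and its right derivative $x^*$ takes values in $[0,1]$. For $w\in I$ and all real $h$,
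$$u^*(w+h)\ge u(w)-s(w)+hx(w)\ge u^*(w)-2s(w)+hx(w).$$
Using both signs of $h$ gives, for $h>0$,
$$|x(w)-x^*(w)|\le x^*(w+h)-x^*(w-h)+2s(w)/h.$$

Let $d(w)$ be the distance from $w$ to $\{\alpha,\beta\}$, and take $h=\lambda d(w)$. If $|t-w|\le\lambda d(w)$, then $d(w)\le2d(t)$. Fubini's theorem therefore gives
$$\mathcal E:=\int_I d(w)\,|x(w)-x^*(w)|\,\mathrm dw\le8\lambda\int_I d(t)^2\,\mathrm dx^*(t)+\frac2\lambda\int_Is\le C\Big(\lambda M^*+\frac{\bar s}\lambda\Big),\tag{5}$$
where $M^*=\int_I\omega\,\mathrm dx^*=\mathbb E_i[\hat\omega x^*]\ge0$.

Since $|\omega'|\le Cd$, we have $M^*\le\mathbb E_i[\hat\omega x]+C\mathcal E$. Applying (5) with one sufficiently small fixed $\lambda$ and rearranging gives $M^*\le M_i$, for a suitable $C_0$.

Next, $R_i(g)=-\int_I(gx+g'u)$, and this integral vanishes for $(x^*,u^*)$. Hence $|R_i(g)|\le\operatorname{Lip}(g)(\mathcal E+\int_Is)$, and (5) gives the claimed bound.

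Finally, $\sum_i\mathbb E[\hat\omega(v_i)x]=\sqrt n\,\mathbb E[xW(\hat\omega)]=O(\sqrt n)$. ∎

### D.2 Proof of Lemma 6.2

Fix a summary and $\psi\in C_c^\infty$. We first show that
$$\mathbb E[xU(\kappa_{g,k})]\to0\qquad\text{for all }g,k\in H.\tag{6}$$

Suppose the summary contains $W(\hat g)$ and $W(\hat k)$. By Lemma 4.1(a) and compact support, $T_i(\hat g)$ and $T_i(\hat k)$ are uniformly bounded. By (2) and Lemma 6.1,
$$|\mathbb E[xU(\kappa_{g,k})]|\le C\Big(\lambda+\frac{\Lambda}{\lambda\sqrt n}\Big).$$
Let $n\to\infty$ and then $\lambda\to0$.

For a general summary, append $Y'=(W(\hat g),W(\hat k))$. Let $\psi_L=\psi(Y)\chi(Y'/L)$, where $L\ge1$ and $\chi\in C_c^\infty$ equals $1$ on the unit ball. The previous case applies to $\psi_L$. The function $\psi-\psi_L$ vanishes for $|Y'|<L$, and its derivatives are bounded uniformly in $L$. Each $W(a)$ has bounded fourth moment. So by Lemma 4.1(b), Cauchy–Schwarz, and Chebyshev's inequality, $\psi-\psi_L$ contributes $O(1/L)+o(1)$ to $\mathbb E|U(\kappa_{g,k})|$. This proves (6).

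Now let $g,k$ be supported in disjoint closed intervals $I_1<I_2$. For smooth $\Pi$ on $I_1\times I_2$, define
$$\kappa^\Pi(v,w)=\frac{\partial_v\partial_w\big[g(v)k(w)\Pi(v,w)\big]}{f(v)f(w)},$$
extended by zero. This kernel has mean zero in each argument, and $\|\kappa^\Pi\|_\infty\le C\|\Pi\|_{C^2}$.

For $\Pi=(v-w)v^aw^b$, it equals $\kappa_{g_1,k_1}$ with $g_1(t)=t^ag(t)$ and $k_1(t)=t^bk(t)$. By (6), $\mathbb E[xU(\kappa^{(v-w)P})]\to0$ for every polynomial $P$. Choose $P$ to approximate $1/(v-w)$ in $C^2(I_1\times I_2)$. Then $\kappa^{(v-w)P}$ approximates $\kappa^1=\hat g\otimes\hat k$ uniformly, and Lemma 4.1(c) finishes the proof. ∎

### D.3 Proof of Corollary 6.1

For (a), take $s_i$ to be the regret. For (b), let $p$ be a median of the $p_i$, and take $s_i=|p_i-p|$.

For (c), let $(x,p,r)$ be the expectations of the common terms, and let $B$ bound the transfers. For any true value and any report, the utility of buyer $i$ differs from $vx-p$ by at most $s_i=(1+B)\Pr[i\text{ is excluded}\mid\text{reports}]$. So (1) holds with $\Lambda=o(\sqrt n)$. The gains from trade differ from $\mathbb E[xS]$ by at most the expected number of exclusions. ∎

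### D.4 The Constructions in Theorems 6.2 and 6.3

In Algorithm 2, one report changes $x$ by at most $1/L$, so the mechanism is $(1/L)$-IC. By the Berry–Esseen theorem,
$$\mathrm{FB}-\mathrm{GFT}\le L\Pr[|S|\le L]=O(L^2/\sqrt n).$$
The ratio is thus $1-O(L^2/n)$. Taking $L=\max(1,1/\varepsilon_n)$ proves the positive claims of Theorem 6.2.

For Theorem 6.3, use the same allocation with $L=n^{1/4}$. Let $(\tau,b)$ attain $D_F$, let $S_{-i}=S-v_i$, and charge
$$p_i=\tau x+\int_\tau^{v_i}(t-\tau)X'(S_{-i}+t)\,\mathrm dt-bX'(S_{-i}).$$
The allocation is monotone and $\partial p_i/\partial v_i=v_i\,\partial x/\partial v_i$, so the mechanism is IC. Moreover,
$$p_i-\tau x=X'(S_{-i})\Big(\frac{(v_i-\tau)^2}2-b\Big)+O(L^{-2})\,\mathbf 1\big[|S_{-i}|\le L+O(1)\big].$$
The function $X'$ is a probability density on $[-L,L]$ with total variation $O(1/L)$. Berry–Esseen therefore gives $\mathbb E[X'(S_{-i})]=(1+o(1))/(\sigma\sqrt{2\pi n})$. It also bounds the expected error term by $O(1/(L\sqrt n))$. Since $v_i$ is independent of $S_{-i}$, summing over both sides gives dispersion at most $(D^*+o(1))\sqrt n$. ∎

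### D.5 The Lower Bounds in Theorems 6.2 and 6.3

We apply (2) with a test function concentrated near $Z=0$.

**The test.** The number $D_F>0$ is the $L^1(F)$ distance from $v^2/2$ to the affine functions. By Hahn–Banach, there is a score $\hat g$ with
$$|\hat g|\le1,\qquad\mathbb E[\hat g\hat m]=0,\qquad\mathbb E[\hat g\,v^2/2]=D_F.$$
Integration by parts gives $\mathbb E[\tilde g\hat m]=\int tg(t)\,\mathrm dt=D_F$.

Choose a summary with nonsingular covariance whose buyer scores span $\hat g,\hat m,\tilde g,\tilde m,\hat g\hat m$, and $\hat m^2-\sigma_F^2$. Include the seller score $\mu-c$ unless it is zero. Then $Z=z(Y)$ for a linear function $z$, and $\partial_{\bar a}z=\mathbb E[a\hat m]$.

Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi(0)=1$. Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=0$ and $\zeta'(0)=\max|\zeta'|=1$. For $0<\theta\le1$, put
$$\psi=\theta\,\zeta(z/\theta)\,\chi.$$
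Below, $C$ may depend on $\chi$ and $\zeta$, but not on $\theta$, $\lambda$, or $\eta$.

**The left side of (2).** Let $\nu$ be the density of the image of the measure $\chi\gamma$ under $z$. Then
$$\int_{z\ge0}\partial_{\bar a}\partial_{\bar b}(\psi\gamma)=\mathbb E[a\hat m]\,\mathbb E[b\hat m]\int_0^\infty\big(\theta\zeta(t/\theta)\nu(t)\big)''\,\mathrm dt=-\mathbb E[a\hat m]\,\mathbb E[b\hat m]\,\nu(0).$$
By Lemma 4.1(b), the first-best rule $x^{\mathrm{FB}}=\mathbf 1[Z\ge0]$ satisfies
$$\mathbb E[x^{\mathrm{FB}}U(\kappa_{g,m})]\to-D_F\sigma_F^2\nu(0).$$

Consider a subsequence along which the ratio tends to $1-\delta$. Then $\mathbb E[|Z|\,|x-x^{\mathrm{FB}}|]\to\delta\sigma/\sqrt{2\pi}$. Splitting at $|Z|=t$ and optimizing over $t>0$ gives $\limsup\mathbb E|x-x^{\mathrm{FB}}|\le C\sqrt\delta$. The main term in Lemma 4.1(b) is bounded by $C/\theta$. Therefore
$$\liminf|\mathbb E[xU(\kappa_{g,m})]|\ge D_F\sigma_F^2\nu(0)-C\sqrt\delta/\theta.\tag{7}$$

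**The right side of (2).** Let $a\in\{\hat g,\hat m\}$. When $Y_{-i}\in\operatorname{supp}\chi$, our choice of summary ensures that $W_{-i}(a)$ is bounded and that $\frac1n\sum_{j\ne i}a(v_j)\hat m(v_j)=\mathbb E[a\hat m]+O(n^{-1/2})$. Since $\nabla\psi=\zeta'(z/\theta)\chi\nabla z+\theta\zeta(z/\theta)\nabla\chi$, Lemma 4.1(a) gives, uniformly,
$$|T_i(a)|\le\big(|\mathbb E[a\hat m]|+C\theta\big)\,\mathbf 1[|Z_{-i}|\le\theta]+o(1).\tag{8}$$

**Proof of Theorem 6.3.** Let $p$ be a median of the $p_i$. Myerson's identity for $p_i$ gives $R_i(k)=\mathbb E_i[\hat k(v_i)(p_i-p)]$ for every $k\in H$. Here $\delta=0$, so (2), (7), and (8) give
$$D_F\sigma_F^2\nu(0)\le(\sigma_F^2+C\theta)\liminf\frac1{\sqrt n}\sum_i\mathbb E|p_i-p|.$$
Let $\theta\to0$. Then let $\chi$ increase to $1$, so that $\nu(0)\to1/(\sigma\sqrt{2\pi})$. Adding the symmetric bound for sellers proves the theorem. ∎

**Proof of Theorem 6.2.** Take $s_i=\eta/(2\sqrt n)$. Fix a smooth $B$ with $\mathbf 1_{[-1,1]}\le B\le\mathbf 1_{[-2,2]}$. By the central limit theorem,
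$$\frac1{\sqrt n}\sum_i\mathbb E[s_iB(Z_{-i}/\theta)]\le C\eta\theta+o(1).$$
A Taylor expansion gives
$$\frac1{\sqrt n}\sum_i\hat\omega(v_i)B(Z_{-i}/\theta)=W(\hat\omega)B(Z/\theta)-\frac{B'(Z/\theta)}{\theta n}\sum_i\hat\omega(v_i)\hat m(v_i)+o(1).$$
Its $L^1$ norm is at most $C+o(1)$, because $\Pr[|Z|\le2\theta]\le C\theta+o(1)$. By the definition of $M_i$,
$$\frac1{\sqrt n}\sum_i\mathbb E[M_iB(Z_{-i}/\theta)]\le C(1+\eta\theta)+o(1).$$

The $o(1)$ in (8) is negligible in (2), since Lemma 6.1 gives $\sum_i\mathbb E|R_i|=O(\sqrt n)$ for fixed $\eta$. Combining (2), (7), (8), and Lemma 6.1,
$$D_F\sigma_F^2\nu(0)\le C\Big(\frac{\sqrt\delta}\theta+\lambda+\lambda\eta\theta+\frac{\eta\theta}\lambda\Big).$$
Set $\theta=\lambda^2/\eta$. The last three terms then total at most $3C\lambda$. Fix $\lambda$ small enough that this is at most half of the left side. It follows that $\delta\ge c/\eta^2$, with $c>0$ independent of $\eta$.

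The argument applies along any subsequence. So efficiency in the limit forces $\varepsilon_n\sqrt n\to\infty$. ∎
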